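# ON THE MARGIN OF UNIQUE SOLVABILITY AND THE COMPLEXITY OF ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absolute value equation (AVE) $Ax-B|x|=b$ in $n$ unknowns has exactly one solution for each $b$ if and only if $A$ is nonsingular and the sign-real spectral radius $\varrho$ of $A^{-1}B$ is less than $1$. We prove two results on how small $\varrho$ must be for this solution to be easy to compute. First, every AVE with $\varrho<1$ can be solved exactly in $O(n^5e^{Cn\varrho})$ arithmetic operations, where $C$ is an absolute constant. No norm condition is needed. The bound is polynomial for $\varrho=O(\log n/n)$ and subexponential whenever $\varrho\to0$. Second, for every fixed $\varepsilon\in(0,1)$, the linear complementarity problem with rational data and an arbitrary $\mathcal P$-matrix reduces in polynomial time to AVEs with $B=I$ and $\varrho\le n^{-1+\varepsilon}$. Hence the threshold for polynomial solvability is $\varrho=n^{-1+o(1)}$, unless all $\mathcal P$-matrix problems are polynomially solvable. The first result rests on a theorem which conditions all generalized Jacobians of the AVE by one diagonal scaling.

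**MSC 2020.** 90C33, 65H10, 65Y20.

**Keywords.** Absolute value equations, Unique solvability, Sign-real spectral radius, Complementarity, Newton method, Complexity.

## 1. INTRODUCTION

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we study the absolute value equation (AVE)

$$Ax-B|x|=b,\tag{1}$$

in which $|x|$ is taken componentwise, together with its special case

$$Ax-|x|=b.\tag{2}$$

Mangasarian and Meyer [13] proved that (2) is uniquely solvable when $\|A^{-1}\|_2<1$. Mangasarian [12] proved that a generalized Newton method finds the solution when $\|A^{-1}\|_2<\frac14$. Achache [1] obtained both statements for (1), with $\|A^{-1}\|_2\|B\|_2$ in place of $\|A^{-1}\|_2$. Under $\|A^{-1}B\|_\infty<\frac12$, Newton's method needs at most $n+1$ steps (see [7], [15]). Under any fixed bound $\|A^{-1}B\|_\infty\le r<1$, Chen and Xia [2] solve (1) with $O(n)$ sign flips. In each case a norm below $1$ gives uniqueness, and a fixed margin gives a simple convergent method.

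Norm conditions are only sufficient. The exact condition for unique solvability for all $b$ is $\varrho<1$, where $\varrho$ is the sign-real spectral radius of $A^{-1}B$ (see Rohn [16], Rump [17], Wu and Shen [19]). Whether this condition allows an efficient algorithm is open [8]. The question is equivalent to that for the linear complementarity problem with a $\mathcal P$-matrix ($\mathcal P$-LCP) [3]. The general methods take exponential time, namely about $1.61^n$ steps deterministically [18] and $1.4143^n$ with randomization [5]. Interior point methods are polynomial in the input length and in the handicap of the matrix [9], [10], or in the handicap after optimal rescaling [4]. These quantities can be exponentially large.

In this paper we ask what a margin in the exact condition is worth. For example, does $\varrho<\frac14$ make the AVE easy?

In the first part we prove that every AVE with $\varrho<1$ can be solved in $O(n^5e^{Cn\varrho})$ arithmetic operations (Theorem 10). Rump's inequalities give a norm condition when $\varrho$ is a small multiple of $1/n$. Beyond that range we know of no earlier subexponential bound in terms of $n$ and $\varrho$ alone. The main step is Theorem 6: for $\varrho\le\frac12$, one easily computed diagonal scaling bounds the inverses of all generalized Jacobians by $O(e^{O(n\varrho)})$. The order $n\varrho$ of this exponent is best possible.

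In the second part we show that the margin of any uniquely solvable AVE can be amplified at a polynomial cost in dimension. As a result, AVEs with $\varrho\le n^{-1+\varepsilon}$ are as hard as the general $\mathcal P$-LCP (Theorem 12). In particular, so are those with $\varrho<\frac14$. We also show, without any complexity assumption, that the threshold in $\varrho$ for global convergence of the generalized Newton method has order $1/n$.

The closest earlier work is that of Ma, Végh and Vladu [10]. They use Rump's scaling of the current Newton matrix, and its stability under Newton steps, to obtain bounds in terms of the handicap. Our Lemma 5 is a stability statement of this kind. Its estimate is proportional to $\varrho/(1-\varrho)$ and free of the dimension, which allows us to sum it over all coordinates. Elimination of variables with known sign is due to Radons [14]. Continuation with the Huber function is classical [11].

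Section 2 contains the scaling theorem and Section 3 the algorithm. Section 4 treats the amplification of the margin. Section 5 gives two extremal examples, and Section 6 concludes.

We use the following notation. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The vector of ones is $\mathbf 1$ and the $k$th unit vector is $e_k$. The letters $D$ and $E$ always denote real diagonal matrices. A signature is a diagonal matrix with diagonal entries $\pm1$. We put $\operatorname{sign}(0)=1$ and $D(x)=\operatorname{diag}(\operatorname{sign}(x))$. Arithmetic operations are $+,-,\times,/$ and comparisons.

## 2. UNIQUE SOLVABILITY AND A UNIFORM SCALING OF THE AVE

**Definition 1.** *The sign-real spectral radius $\rho_s(S)$ of $S\in\mathbb R^{n\times n}$ is the largest modulus of a real eigenvalue of $\Sigma S$, over all signatures $\Sigma$.*

It is invariant under diagonal similarities and satisfies $\rho_s(S)\le\|S\|$. Our standing hypothesis is the following.

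**Assumption 1.** *The matrix $A$ is nonsingular and $\varrho:=\rho_s(A^{-1}B)<1$.*

With $S=A^{-1}B$ and $c=A^{-1}b$, equation (1) becomes

$$x-S|x|=c.\tag{3}$$

We need two known theorems.

**Theorem 2** ([16], [17], [19]). *For $r>0$, we have $\rho_s(S)\le r$ if and only if $I-SD$ is nonsingular whenever $\|D\|<1/r$. The AVE (1) is uniquely solvable for every $b$ if and only if Assumption 1 holds. This is also equivalent to the nonsingularity of $A-BD$ for all $\|D\|\le1$.*

**Theorem 3** (Rump [17, Theorem 5.5]). *For $K\in\mathbb R^{n\times n}$ and distinct indices $i_1,\dots,i_\ell$ with $\ell\ge1$,*

$$|K_{i_1i_2}K_{i_2i_3}\cdots K_{i_\ell i_1}|^{1/\ell}\le(3+2\sqrt2)\,\rho_s(K).$$

We use Theorem 3 in a standard equivalent form. Let $z>0$ and $z\ge6\rho_s(K)$. Give the arc $j\to i$ the weight $|K_{ij}|/z$. No cycle has product greater than $1$. Let $s_i$ be the largest product along a walk ending at $i$, the empty walk having product $1$. Then $s>0$ and

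$$|K_{ij}|\le z\,s_i/s_j\qquad\text{for all }i,j.\tag{4}$$

For any given $z>0$, the multiplicative Bellman–Ford method finds such an $s$, or shows that none exists, in $O(n^3)$ operations.

For $\|D\|\le1$ we define

$$K(D)=(I-SD)^{-1}S,\qquad\text{so that}\qquad (I-SD)^{-1}=I+K(D)D.\tag{5}$$

**Lemma 4.** *Let Assumption 1 hold and $\|D\|\le1$. Then $\rho_s(K(D))\le\varrho/(1-\varrho)$. If also $\|D+E\|\le1$, then*

$$K(D+E)=(I-K(D)E)^{-1}K(D).\tag{6}$$

*Proof.* For every $E$ we have

$$I-S(D+E)=(I-SD)(I-K(D)E),$$

which gives (6). Let $\varrho<r<1$. If $\|E\|<1/r-1$, the left side is nonsingular by Theorem 2. Hence $\rho_s(K(D))\le r/(1-r)$, and we let $r$ decrease to $\varrho$. □

### 2.1. One scaling for all Jacobians

By Lemma 4 and (4), each $K(D)$ has a scaling in which its entries are small. That scaling depends on $D$. The next lemma shows that, if we give up a factor $2$ in (4), the scaling can be made to vary slowly.

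**Lemma 5.** *Let $z>0$ and $\rho_s(K)\le z/6$, and let $w>0$ satisfy $|K_{ij}|\le2z\,w_i/w_j$ for all $i,j$. Let $k$ be an index, let $\delta\in\mathbb R$ satisfy $\alpha:=z|\delta|\le\frac1{100}$, and put*

$$K'_{ij}=K_{ij}+\frac{\delta K_{ik}K_{kj}}{1-\delta K_{kk}}.$$

*Then there is a vector $w'$ with $w\le w'\le(1+16\alpha)w$ and $|K'_{ij}|\le2z\,w'_i/w'_j$ for all $i,j$.*

*Proof.* The statement is invariant under positive diagonal similarities, so we may take $w=\mathbf 1$. Choose $s$ as in (4), normalized by $s_k=1$. Then $|K_{ij}|\le z\min(2,s_i/s_j)$, and in particular $|K_{kk}|\le z$. With $\beta=\alpha/(1-\alpha)$ we get

$$\frac{|K'_{ij}|}{z}\le\min\Big(2,\frac{s_i}{s_j}\Big)+\beta\,\min(2,s_i)\,\min\Big(2,\frac1{s_j}\Big).\tag{7}$$

Put

$$\gamma=16\alpha\le0.16,\qquad t_i=\frac{s_i}{1+s_i},\qquad w'_i=1+\gamma t_i .$$

We must show that the right side of (7) is at most $2w'_i/w'_j$.

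Suppose first that $s_i\le\frac32s_j$. The right side of (7) is then at most

$$\frac32+4\beta<1.55<\frac2{1+\gamma}\le\frac{2w_i'}{w_j'} .$$

Suppose now that $s_i>\frac32s_j$. Since $\min(2,u)\le3u/(1+u)$ for $u>0$, the right side of (7) is at most $2+9\beta\,t_i(1-t_j)$. On the other hand,

$$t_i-t_j=\frac{s_i-s_j}{(1+s_i)(1+s_j)}\ge\frac13\,t_i(1-t_j).$$

Therefore

$$\frac{2w_i'}{w_j'}=2+\frac{2\gamma(t_i-t_j)}{1+\gamma t_j}\ge2+\frac{2\gamma}{3(1+\gamma)}\,t_i(1-t_j).$$

Finally,

$$9\beta\le9.1\,\alpha\le\frac{32\alpha}{3.48}\le\frac{2\gamma}{3(1+\gamma)},$$

which settles the second case. □

The main result of this section follows.

**Theorem 6.** *Let Assumption 1 hold, and let $z>0$ satisfy $z\ge6\varrho/(1-\varrho)$. Let $w>0$ be any vector with $|S_{ij}|\le2z\,w_i/w_j$ for all $i,j$; such a vector exists by (4). Then for every $D=\operatorname{diag}(d)$ with $\|D\|\le1$,*

$$|K(D)_{ij}|\le2z\,\exp\Big(16z\sum_{k=1}^n|d_k|\Big)\frac{w_i}{w_j}.\tag{8}$$

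*In particular, with $W=\operatorname{diag}(w)$,*

$$\|W^{-1}K(D)W\|\le e^{17nz}\qquad\text{for all }\|D\|\le1.\tag{9}$$

*Proof.* We move from $0$ to $D$ one coordinate at a time. Each coordinate moves monotonically, in steps $\delta$ with $z|\delta|\le\frac1{100}$. By Lemma 4, every intermediate diagonal matrix $D'$ satisfies $\rho_s(K(D'))\le z/6$. By (6) and the Sherman–Morrison formula, a step changes $K(D')$ exactly as in Lemma 5.

We start from $K(0)=S$ and $w$, and apply Lemma 5 at every step. The step lengths add up to $\sum_k|d_k|$. Hence we end with a vector $w'$ such that

$$w\le w'\le\exp\Big(16z\sum_k|d_k|\Big)w,\qquad |K(D)_{ij}|\le2z\,w_i'/w_j'.$$

This gives (8). Summing over a row and using $2nz\le e^{nz}$ gives (9). □

## 3. A SMOOTHED NEWTON METHOD FOR THE AVE

In Lemmas 7–9 we suppose that $\chi\ge2$ is an integer and that

$$I-SD\ \text{ is nonsingular and }\ \|K(D)\|\le\chi\qquad\text{for all }\|D\|\le1.\tag{10}$$

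We denote the solution of (3) by $x^*$. For $\mu>0$ we apply componentwise the Huber function

$$\varphi_\mu(t)=\begin{cases}t^2/(2\mu),&|t|\le\mu,\\ |t|-\mu/2,&|t|\ge\mu,\end{cases}$$

and we put $\varphi_0(t)=|t|$. Each $\varphi_\mu$ is $1$-Lipschitz, and $|\varphi_\mu-\varphi_\nu|\le|\mu-\nu|/2$. For $\mu>0$ the derivative $\varphi_\mu'$ is $(1/\mu)$-Lipschitz.

The smoothed equation is

$$x-S\varphi_\mu(x)=c.\tag{11}$$

If $D=\operatorname{diag}(\varphi_\mu'(x))$, then $\varphi_\mu(x)-Dx=-\frac\mu2D^2\mathbf 1$. The Newton step for (11) at $x$ is therefore

$$(I-SD)\,x^{\rm new}=c-\tfrac{\mu}{2}SD^2\mathbf 1.\tag{12}$$

With $\mu=0$ and $D=D(x)$, this is the generalized Newton step of [1], [12], apart from the convention for $\operatorname{sign}(0)$.

**Lemma 7.** *Under (10), equation (11) has a unique solution $x_\mu$ for each $\mu\ge0$. It satisfies*

$$\|x_\mu\|\le2\chi\|c\|,\qquad\|x_\mu-x_\nu\|\le\tfrac\chi2|\mu-\nu|.$$

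*For $\mu>0$, the step (12) satisfies $\|x^{\rm new}-x_\mu\|\le\frac{\chi}{2\mu}\|x-x_\mu\|^2$.*

*Proof.* For $\mu=0$, existence and uniqueness follow from Theorem 2. For $\mu>0$, the left side of (11) is a $C^1$ map. By (5), its Jacobians have inverses of norm at most $1+\chi$. It is therefore a bijection, by Hadamard's global inverse function theorem.

Writing $\varphi_\mu(x_\mu)=Dx_\mu$ with $\|D\|\le1$, we get $x_\mu=(I-SD)^{-1}c$. This gives the first bound.

Writing $\varphi_\mu(x_\mu)-\varphi_\mu(x_\nu)=D(x_\mu-x_\nu)$ with $\|D\|\le1$, we get

$$x_\mu-x_\nu=K(D)\big(\varphi_\mu(x_\nu)-\varphi_\nu(x_\nu)\big).$$

This gives the second bound.

Finally, with $D$ as in (12),

$$x_\mu-x^{\rm new}=K(D)\big(\varphi_\mu(x_\mu)-\varphi_\mu(x)-D(x_\mu-x)\big).$$

The vector in parentheses has norm at most $\|x-x_\mu\|^2/(2\mu)$. □

For $c\ne0$, the following procedure looks for one sign of $x^*$.

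> **Procedure** $\mathrm{Sign}(S,c,\chi)$
>
> set $c:=c/\|c\|$, $\ x:=0$, $\ \mu:=8\chi^2$;
>
> **while** $\mu>1/(5\chi^2)$ **do**
>
> 1. set $\mu:=\big(1-\frac1{2\chi^2}\big)\mu$;
> 2. round each $\varphi_\mu'(x_i)$ to a nearest multiple $d_i$ of $1/(16\chi)$;
> 3. replace $x$ by the solution of (12) with $D=\operatorname{diag}(d)$;
>
> **return** an index $i$ maximizing $|x_i|$, and $\operatorname{sign}(x_i)$.

**Lemma 8.** *The procedure solves $O(\chi^2\log\chi)$ linear systems. Under (10), the sign it returns is the sign of $x_i^*$.*

*Proof.* The number of iterations is at most $\lceil2\chi^2\ln(40\chi^4)\rceil$. By positive homogeneity we may suppose that $\|c\|=1$. We claim that

$$\|x-x_\mu\|\le\frac{\mu}{4\chi}\tag{13}$$

holds initially and after each iteration. Initially it follows from the first bound in Lemma 7.

Suppose that (13) holds, and let $\nu$ be the next parameter, so that $\nu\ge\frac78\mu$. Lemma 7 gives $\|x_\mu-x_\nu\|\le\mu/(4\chi)$. The rounded vector $d$ equals $\varphi'_\nu(\tilde x)$ for some $\tilde x$ with $\|\tilde x-x\|\le\nu/(32\chi)$. Thus

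$$\|\tilde x-x_\nu\|\le\Big(\frac47+\frac1{32}\Big)\frac\nu\chi<\frac{2\nu}{3\chi}.$$

The new iterate is the Newton step at $\tilde x$. By Lemma 7, its distance from $x_\nu$ is at most $2\nu/(9\chi)<\nu/(4\chi)$. This proves (13).

On termination,

$$\|x-x^*\|\le\frac\mu{4\chi}+\frac{\chi\mu}2\le\chi\mu\le\frac1{5\chi}.$$

Since $\|S\|=\|K(0)\|\le\chi$, equation (3) gives $\|x^*\|\ge1/(2\chi)$. The returned index therefore satisfies $|x_i|\ge3/(10\chi)>\|x-x^*\|$. Hence $x_i$ and $x_i^*$ have the same sign. □

Known signs are removed by elimination. Let $J\subseteq\{1,\dots,n\}$ be nonempty. Let $E_{ii}=0$ for $i\in J$ and $E_{ii}=\pm1$ for $i\notin J$. We put

$$S^J=K(E)_{JJ},\qquad c^J=\big((I-SE)^{-1}c\big)_J.\tag{14}$$

**Lemma 9.** *If $S$ satisfies (10), then so does $S^J$, with the same $\chi$. If moreover $E_{ii}x_i^*=|x_i^*|$ for all $i\notin J$, then $x_J^*$ is the unique solution of $y-S^J|y|=c^J$.*

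*Proof.* Let $D$ be supported on $J$, with $\|D\|\le1$. Then

$$\det(I-S^JD_{JJ})=\det(I-K(E)D)\ne0.$$

By (6) we have $(I-K(E)D)K(E+D)=K(E)$. The $JJ$ block of this identity gives

$$(I-S^JD_{JJ})^{-1}S^J=K(E+D)_{JJ},$$

and this matrix has norm at most $\chi$.

For the second statement, write $|x^*|=Ex^*+v$, where $v$ equals $|x^*|$ on $J$ and vanishes elsewhere. Then $x^*=(I-SE)^{-1}c+K(E)v$, and we take the rows in $J$. Uniqueness follows from Theorem 2. □

### 3.1. Algorithm

The algorithm does not need to know $\varrho$.

> **Input:** matrices $A,B$ satisfying Assumption 1, and a vector $b$.
>
> **Step 1.** Compute $S$ and $c$. Find the first $\tau$ in the sequence $\frac1n,\frac2n,\frac4n,\dots$ for which some $w>0$ satisfies $|S_{ij}|\le\tau w_i/w_j$ for all $i,j$. With $W=\operatorname{diag}(w)$, set $S:=W^{-1}SW$ and $c:=W^{-1}c$.
>
> **Step 2. For** $\chi=2,4,\dots,2^n$ **do**
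>
> 1. Set $E:=0$ and $J:=\{1,\dots,n\}$.
> 2. **While** $J\neq\emptyset$: compute (14). If $c^J=0$, take any $i\in J$ and $\sigma=1$. Otherwise take $(i,\sigma)=\mathrm{Sign}(S^J,c^J,\chi)$. Set $E_{ii}:=\sigma$ and remove $i$ from $J$.
> 3. Solve $(I-SE)x=c$. If $Ex\ge0$, **return** $Wx$.
>
> **Step 3.** If nothing has been returned, apply item 3 to all $2^n$ signatures $E$.

**Theorem 10.** *Under Assumption 1, the algorithm returns the exact solution of (1) after*

$$O\big(n^5e^{408\,n\varrho}\big)$$

*arithmetic operations. For rational data, its bit complexity is a polynomial in the input length times $e^{O(n\varrho)}$. In particular, the number of arithmetic operations is polynomial in $n$ if $\varrho=O(\log n/n)$, and it is $2^{o(n)}$ if $\varrho=o(1)$.*

*Proof.* By Theorem 2 and the proof of Lemma 9, all linear systems that occur are nonsingular, whatever the value of $\chi$. A returned vector solves (1), since $Ex\ge0$ means $Ex=|x|$. If Step 3 is reached, it returns a vector. The algorithm is therefore correct.

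By (4), Step 1 stops with $\tau\le\max(1/n,12\varrho)$, after $O(n^3\log(2n))$ operations. By Lemma 8, one pass of Step 2 costs $O(n^4\chi^2\log\chi)=O(n^5\chi^2)$. The total cost is thus always $O(n^54^n)$. This proves the bound for $\varrho>\frac12$.

Let now $\varrho\le\frac12$, and put $z=\max\{1/n,\,6\varrho/(1-\varrho)\}$. Then $\tau\le2z$ and $nz\le1+12n\varrho$. By Theorem 6, the scaled matrix satisfies (10) for every

$$\chi\ge\chi_0:=e^{17(1+12n\varrho)}.$$

For such a $\chi$, Lemmas 8 and 9 show by induction that the solution $x^*$ of the scaled equation satisfies $E_{ii}x_i^*=|x_i^*|$ for all $i\notin J$. When $c^J=0$ we have $x_J^*=0$, and either sign is valid. The pass therefore returns the solution.

It follows that only values $\chi<2\chi_0$ are used, and that Step 3 is reached only if $2^n<\chi_0$. The total cost is $O(n^5\chi_0^2)$, as claimed.

For rational data, each $w_i$ is a product of fewer than $n$ numbers $|S_{jk}|/\tau$. The scaled data and the reduced data (14) thus have polynomial length. Each system (12) is formed from these data, from the multiples $d_i\in[-1,1]$ of $1/(16\chi)$, and from a number $\mu$ of length $O(\chi^2\log^2\chi)$. All lengths are therefore polynomial in $\chi$ and in the input length. □

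## 4. AMPLIFICATION OF THE MARGIN

The bound in Theorem 10 depends on the product $n\varrho$. We now show that $\varrho$ can be decreased at will by increasing the dimension in proportion. The idea is to replace each absolute value by a chain of $m$ nearly linear functions.

Let $0<r<1$ and $m\ge1$, and put

$$\lambda=\frac{1+r}{1-r},\qquad\theta=\frac{\lambda^m-1}{\lambda^m+1},\qquad T=\frac1\theta S .$$

Consider the following AVE in the $N=mn$ unknowns $u_1,\dots,u_m\in\mathbb R^n$:

$$\begin{aligned}
u_{k+1}-r|u_{k+1}|-\big(u_k+r|u_k|\big)&=0,\qquad 1\le k<m,\\
(I+T)\big(u_1-r|u_1|\big)+(I-T)\big(u_m+r|u_m|\big)&=2c.
\end{aligned}\tag{15}$$

We write it as $\hat Au-\hat B|u|=\hat b$.

**Proposition 11.** *Suppose that $\rho_s(S)\le\theta$. Then the following hold.*

(i) *$\hat A$ is nonsingular and $\rho_s(\hat A^{-1}\hat B)\le r$.*

(ii) *If $u$ solves (15), then $x=\frac12\big(u_1-r|u_1|+u_m+r|u_m|\big)$ solves (3).*

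(iii) *Let $\Sigma$ be a signature and $\hat D=\operatorname{diag}(\Sigma,\dots,\Sigma)$. Every block of $(\hat A-\hat B\hat D)^{-1}\hat b$ has the same signs as $(I-S\Sigma)^{-1}c$.*

(iv) *If $m$ is even, then $\hat B$ is nonsingular.*

*Proof.* Let $\hat D=\operatorname{diag}(D_1,\dots,D_m)$ with $\|\hat D\|<1/r$, and suppose that $(\hat A-\hat B\hat D)u=\hat b$. Put

$$a_0=(I-rD_1)u_1,\qquad a_k=(I+rD_k)u_k\quad(1\le k\le m).$$

The first $m-1$ block equations give $a_{k-1}=(I-rD_k)u_k$ for all $k$. Hence

$$a_m=Ga_0,\qquad G=\prod_{k=1}^m(I+rD_k)(I-rD_k)^{-1},$$

and all the factors are positive diagonal matrices. Put

$$x=\tfrac12(a_0+a_m),\qquad D=\tfrac1\theta(G-I)(G+I)^{-1}.$$

Then $\|D\|<1/\theta$ and $a_m-a_0=2\theta Dx$. The last block equation reads $a_0+a_m-T(a_m-a_0)=2c$, that is,

$$(I-SD)x=c.\tag{16}$$

Moreover, every $u_k$ is obtained from $x$ by multiplication with a positive diagonal matrix.

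For (i), take $c=0$. Theorem 2 and (16) give $x=0$, and so $u=0$. Thus $\hat A-\hat B\hat D$ is nonsingular whenever $\|\hat D\|<1/r$. Theorem 2 now gives (i).

If every $D_k$ equals one signature $\Sigma$, then $G_{ii}=\lambda^{m\Sigma_{ii}}$, and so $D=\Sigma$. This proves (iii).

For (ii), take $D_k=D(u_k)$. Since each $u_k$ has the signs of $x$, every $D_k$ equals $D(x)$. Hence $D=D(x)$, and (16) is (3).

For (iv), let $\hat By=0$. The first $m-1$ block rows give $y_{k+1}=-y_k$, so $y_m=-y_1$. The last block row gives $0=(I+T)y_1-(I-T)y_m=2y_1$. Therefore $y=0$. □

Recall that the $\mathcal P$-LCP asks for $y\ge0$ with $My+q\ge0$ and $y^T(My+q)=0$, where all principal minors of $M$ are positive. In the next theorem the data are rational. The hypotheses on the matrices are promises, which an algorithm does not have to verify.

**Theorem 12.**

(i) *For every fixed $\varepsilon\in(0,1)$, the $\mathcal P$-LCP reduces in polynomial time to the solution of one AVE of type (2), of some dimension $N$, with $\varrho\le N^{-1+\varepsilon}$.*

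(ii) *Let $0\le a<a'$. Suppose that all AVEs satisfying Assumption 1 can be solved in time $\exp(O(n^a\varrho^{a'}))$ times a polynomial in the input length. Then the $\mathcal P$-LCP can be solved in polynomial time.*

(iii) *Let $\omega(n)\to\infty$. Suppose that the AVEs satisfying Assumption 1 and $\varrho\le\omega(n)\log_2 n/n$ can be solved in polynomial time. Then, for all fixed $\varrho_0<1$ and $\eta>0$, the AVEs with $\varrho\le\varrho_0$ can be solved in time $2^{\eta n}$ times a polynomial in the input length.*

*Proof.* Suppose first that $\rho_s(S)\le1-2^{-L}$ for an integer $L\ge1$. For an integer $p\ge2$, take $r=1/p$ and $m=2pL$. Since $\lambda\ge e^{2r}$, we have $\lambda^m\ge e^{4L}\ge2^{L+1}$. Hence $\theta>1-2^{-L}$, and Proposition 11 applies. Multiplying (15) by $\hat B^{-1}$ does not change $\hat A^{-1}\hat B$. We obtain an AVE of type (2) whose dimension and radius satisfy

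$$N=2nLp,\qquad\varrho\le\frac{2nL}{N}.\tag{17}$$

It is computed in time polynomial in $N$ and in the length of $(S,c)$. Its solution yields that of (3).

(i) Given $(M,q)$, substitute $y=|x|+x$ and $My+q=|x|-x$. This gives (1) with $A=I+M$, $B=I-M$ and $b=-q$. For $\|D\|\le1$ we have

$$A-BD=M(I+D)+(I-D).$$

The determinant of this matrix is a combination of the principal minors of $M$, the empty one included, with nonnegative coefficients that sum to $2^n$. It is therefore positive, and Assumption 1 holds.

We next bound the margin of $S=A^{-1}B$. Let $h$ be a common denominator of its entries. Let $L\ge1$ be the least integer with $2^L\ge(h(1+\|S\|))^n$. Then $L$ is polynomially bounded in the input length. If $\rho_s(S)>0$, it is an eigenvalue of $\Sigma S$ for some signature $\Sigma$. Since $h^n\det(I-\Sigma S)$ is a nonzero integer,

$$h^{-n}\le|\det(I-\Sigma S)|\le(1-\rho_s(S))(1+\|S\|)^{n-1}.$$

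In every case, $\rho_s(S)\le1-2^{-L}$.

Now take $p=(2nL)^{\lceil1/\varepsilon\rceil}$. Then $N$ is polynomially bounded and $2nL\le N^\varepsilon$. By (17), $\varrho\le N^{-1+\varepsilon}$.

(ii) Choose $\varepsilon\in(0,1)$ with $a'(1-\varepsilon)\ge a$. The instances produced in (i) then satisfy $N^a\varrho^{a'}\le1$.

(iii) Here $L$ can be chosen as a constant depending on $\varrho_0$. Fix $\delta>0$ and take $p=2^{\lceil\delta n\rceil}$. Then $2nL\le(2L/\delta)\log_2N$, which is at most $\omega(N)\log_2N$ for large $n$. By (17), the assumed algorithm applies. It takes time $2^{O(\delta n)}$ times a polynomial in the input length, with a constant in the exponent that is independent of $\delta$. It remains to choose $\delta$ small. □

## 5. EXTREMAL EXAMPLES

We give two examples, both computed exactly. The first shows that the exponent in Theorem 6 has the right order. Its matrix is a standard example in the theory of $\rho_s$ [17].

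**Problem 13.** *Let $0<r<1$, $\lambda=(1+r)/(1-r)$ and $n=2m+2$. Let $A=I$ and $B=S$, where*

$$S_{ij}=\begin{cases}r,&i>j,\\0,&i=j,\\-r,&i<j.\end{cases}$$

*Then $\varrho=r$, and for every positive diagonal matrix $W$,*

$$\max_{\|D\|\le1}\|W^{-1}K(D)W\|\ge r\lambda^m\ge\varrho\,e^{(n-2)\varrho}.\tag{18}$$

*Proof.* For $x=Sy$, put $a_0=-r\sum_jy_j$ and $a_k=a_{k-1}+2ry_k$. Then $a_n=-a_0$ and $x_k=\frac12(a_{k-1}+a_k)$. Whenever $y_k=d_kx_k$ with $|d_k|<1/r$, it follows that

$$a_k=\frac{1+rd_k}{1-rd_k}\,a_{k-1}.\tag{19}$$

If $x=SDx$ and $\|D\|<1/r$, then $a_n$ is a positive multiple of $a_0$. This forces $a_0=0$ and $x=0$, so $\varrho\le r$. The matrix $I-SD$ is singular for $D=r^{-1}\operatorname{diag}(1,-1,0,\dots,0)$, so $\varrho=r$.

Now let $D=\operatorname{diag}(0,I_m,0,-I_m)$ and $\ell=m+2$. The vector $x=K(D)e_1$ corresponds to $y=Dx+e_1$. By (19), $a_n=a_1=a_0+2r$. Hence $a_1=r$ and $K(D)_{\ell1}=r\lambda^m$.

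Similarly, for $x=K(-D)e_\ell$ we find $a_n=a_0+2r\lambda^m$. Hence $K(-D)_{1\ell}=a_0=-r\lambda^m$.

A diagonal similarity does not change the product of these two entries. This proves (18). □

The matrix $S$ of Problem 13 is skew-circulant, with spectral radius $r\cot\frac{\pi}{2n}$. For $r=\log n/n$ and large $n$, every induced norm of $A^{-1}B$ therefore exceeds $1$. So the polynomial range of Theorem 10 contains equations that satisfy no norm condition.

The second example concerns the generalized Newton method

$$(A-BD(x^k))x^{k+1}=b.\tag{20}$$

If $\varrho<\frac1{12n}$, then (4) gives a positive diagonal scaling with $\|W^{-1}SW\|<\frac12$. The iteration is invariant under such scalings. By [15, Theorem 5.1], it finds the solution in at most $n+1$ steps from any starting point. The next example shows that the order $1/n$ of this condition is optimal.

**Problem 14.** *For every $N=3m$ there is an AVE of dimension $N$, with $\varrho\le\frac9{4N}$, on which (20) cycles from some starting point.*

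*Proof.* We start from the three-dimensional example of Griewank et al. [7] (see also [15]),

$$x_i-\tfrac58|x_{i-1}|=1,$$

where the indices are taken modulo $3$. Here $\rho_s(S)\le\frac58$. For a signature $\operatorname{diag}(d)$, the Newton iterate is

$$x_i=\frac{1+\frac58d_{i-1}+\frac{25}{64}d_{i-1}d_{i-2}}{1-\frac{125}{512}d_1d_2d_3}.$$

It is negative if $(d_{i-2},d_{i-1})=(1,-1)$, and positive otherwise. The signs therefore run through the cycle

$$(+,+,-)\to(-,+,+)\to(+,-,+)\to(+,+,-).$$

Now form (15) with $r=\frac3{4m}$. Then $\theta\ge\tanh\frac34>\frac58$. By Proposition 11(i), the new AVE has $\varrho\le r=\frac9{4N}$. Start (20) at a point all of whose blocks have the signs $(+,+,-)$. By Proposition 11(iii), every block follows the cycle above. □

## 6. CONCLUDING REMARKS

We have shown that a uniquely solvable AVE can be solved in $O(n^5e^{Cn\varrho})$ arithmetic operations, and that the case $\varrho\le n^{-1+\varepsilon}$ already contains the whole $\mathcal P$-LCP. Thus a constant margin in the exact solvability condition gives no polynomial algorithm unless one exists without any margin. For the generalized Newton method, a condition of order $1/n$ on $\varrho$ is both sufficient and, in the worst case, necessary.

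The complexity of the $\mathcal P$-LCP itself, a problem which includes simple stochastic games [6], is not settled here. Theorem 12 is a reduction and gives no unconditional lower bound on running time. The constant in Theorem 10 has not been optimized, and we make no claim about practical performance. A natural next question is whether AVEs with a fixed bound $\varrho\le\varrho_0<1$ can be solved in subexponential time. By Theorem 12(iii), any polynomial algorithm for a range asymptotically larger than $\varrho=O(\log n/n)$ would answer it positively.
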